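\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{Accuracy Versus Tightness of a Decomposed Information-Theoretic Generalization Error Bound in the Quadratic Gaussian Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Tian, and Liu gave a KL-divergence-based generalization error bound that is exactly tight for the $d$-dimensional Gaussian location problem once the loss is split into $d$ quadratic terms. We determine the best dimension-free order of this bound for a fixed number $J$ of such terms, when the reference distributions and the learning algorithm are both optimized. For every sample size $n\geq2$ and every $J$, we construct a unit-trace covariance matrix in dimension $(nJ)^{\mathcal{O}(J\ln\ln 2n)}$ with the following property. Given any algorithm with excess risk at most $\epsilon\leq1$ at every mean, and any fixed splitting of the loss into $J$ positive semidefinite quadratic terms, there is a mean at which the bound is at least $c/(n\sqrt\epsilon)$ for all reference distributions. The constant $c$ is universal, and for $1/n\leq\epsilon\leq1/2$ this order is attained with one term. In particular, the bound is $\Omega(1/\sqrt n)$ on this problem for every rate-optimal algorithm, whose true generalization error is $\mathcal{O}(1/n)$. We also show that $\lceil\log_2d\rceil+1$ quadratic terms always recover the order $1/n$ for the sample mean. Finally, the restriction to quadratic terms cannot be dropped: an explicit non-quadratic splitting into three terms brings the bound arbitrarily close to the generalization error of the sample mean, for every data distribution with finite variance and finite differential entropy.
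\end{abstract}

\section{Introduction}

Information-theoretic generalization error bounds \cite{russo,xu,bu} multiply two ingredients: a measure of the dependence between the hypothesis and the data, and a measure of the fluctuation of the loss. When such a bound is loose, either ingredient may be responsible. The known impossibility results that hold for all accurate algorithms \cite{livni,attias,yueksel} address the first. They show that the information must be large, and conclude that bounds which scale it by a worst-case range or variance proxy must fail.

The work of Zhou, Tian, and Liu \cite{ztl} shows that large information is not by itself an obstacle. Their bound uses the exact cumulant generating function of the centered loss, conditioned on one sample, under a freely chosen reference distribution. For the sample mean of isotropic Gaussian data it equals the generalization error in every dimension, although the information per sample grows linearly with the dimension. For a general covariance matrix they found the bound to be loose with a natural Gaussian reference, and they restored exactness by decomposing the loss into one quadratic term per dimension. This leaves open whether such a fine decomposition is needed. A different reference might suffice, and so might a few terms, or an equally accurate algorithm that is better suited to the bound.

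In this work, we show that these options do not suffice in high dimension, even in combination. For any number $J$ of positive semidefinite quadratic terms, fixed independently of the unknown mean, we construct a Gaussian problem with known unit-trace covariance on which every algorithm with worst-case excess risk $\epsilon\leq1$ has a worst-case bound of at least $c/(n\sqrt\epsilon)$. The references are arbitrary and may depend on the true mean. The constant does not depend on $J$, and one term already attains this order for $1/n\leq\epsilon\leq1/2$. The main difficulty is that a reference can make the cumulant generating function as small as desired at the price of a larger divergence, so the two cannot be bounded separately. We use a covariance matrix with many widely separated scales, and show that the information revealed at one scale is charged against the estimation error at all scales of lower dimension.

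We then examine the two restrictions in this result. Logarithmically many quadratic terms in the dimension give the correct order for the sample mean, and for fixed $n$ our construction shows that this count is nearly necessary. Non-quadratic terms behave very differently. Three of them approach the exact generalization error of the sample mean in any dimension, and the data only need finite variance and finite differential entropy.

Section \ref{sec:pre} fixes the notation and reviews earlier lower bounds. Section \ref{sec:lower} proves the new lower bound, and Section \ref{sec:upper} gives the matching constructions. Non-quadratic decompositions are treated in Section \ref{sec:three}. Section \ref{sec:conclusion} concludes, and two computations are deferred to the appendix.

\section{Preliminaries}
\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|$ for the operator norm. The letters $c$ and $C$ denote positive universal constants, whose values may change between occurrences.

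\subsection{Generalization Error and the Decomposed Bound}

A possibly randomized algorithm maps i.i.d.\ samples $Z_{[n]}=(Z_1,\ldots,Z_n)$ from $\xi$ to a hypothesis $W$. With $L_\xi(w)=\Eb_{\tilde Z\sim\xi}\,\ell(w,\tilde Z)$, its generalization error is
\[
\gen=\frac1n\sum_{i=1}^n\Eb[L_\xi(W)-\ell(W,Z_i)].
\]
A decomposition with $J$ terms is an identity $\ell(w,z)=\sum_{j=1}^J\ell_j(\phi_j(w),z)$. Put $f_j(u,z)=\Eb\,\ell_j(u,\tilde Z)-\ell_j(u,z)$. Given reference distributions $Q^{i,j}$ on the range of $\phi_j$, define
\begin{align}
K_{i,j}(z)&=\KL(P_{\phi_j(W)|Z_i=z}\|Q^{i,j}),\qquad
\Lambda_{i,j}(z,\lambda)=\ln\Eb_{Q^{i,j}}e^{\lambda f_j(\cdot,z)}-\lambda\Eb_{Q^{i,j}}f_j(\cdot,z),\notag\\
b_{i,j}(z)&=\inf_{\lambda>0}\frac{K_{i,j}(z)+\Lambda_{i,j}(z,\lambda)}{\lambda},\qquad
\Bc=\frac1n\sum_{i=1}^n\sum_{j=1}^J\Eb\,b_{i,j}(Z_i).\label{eqn:B}
\end{align}
We set $b_{i,j}(z)=\infty$ if $f_j(\cdot,z)$ is not integrable under $Q^{i,j}$. All these quantities are nonnegative.

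Theorem 2 of \cite{ztl} states that $\gen\leq\Bc$ when $Q^{i,1},\ldots,Q^{i,J}$ are the images of a common distribution $Q^i$ of the hypothesis. Theorem 1 there is the case $J=1$, $\phi_1(w)=w$. Our lower bound allows unrelated references $Q^{i,j}$, while all our upper bounds use a common $Q^i$.

\subsection{Change of Measure and Gaussian Inequalities}

Consider one term of (\ref{eqn:B}) and drop its indices. The change of measure inequality gives $\lambda(\Eb_Rf-\Eb_Qf)\leq\KL(R\|Q)+\Lambda(z,\lambda)$ for every $R$ under which $f(\cdot,z)$ is integrable. Since $\Lambda\geq0$, for $\theta\geq1$ we have
\begin{align}
\KL(R\|Q)\leq\theta K(z)\quad\Longrightarrow\quad\Eb_Rf(\cdot,z)-\Eb_Qf(\cdot,z)\leq\theta\,b(z).\label{eqn:test}
\end{align}
In the other direction, using one $\lambda$ for all $z$ shows that
\begin{align}
\Lambda(z,\lambda)\leq\lambda^2v(z)\text{ for all }z,\lambda\quad\Longrightarrow\quad\Eb\,b(Z)\leq2\sqrt{\Eb K(Z)\,\Eb v(Z)}.\label{eqn:subg}
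\end{align}
For any event $H$, data processing gives
\begin{align}
P(H)\leq\frac{\KL(P\|Q)+\ln2}{\ln(1/Q(H))}.\label{eqn:event}
\end{align}
We also use two standard facts \cite[Theorem 5.5 and Section 2.5]{blm}. If $X\sim\Nc(0,\Gamma)$ and $h$ is $r$-Lipschitz, then $h(X)-\Eb h(X)$ is sub-Gaussian with variance proxy $r^2\|\Gamma\|$. The expected maximum of $k$ centered, possibly dependent, sub-Gaussian variables with variance proxy $\sigma^2$ is at most $\sigma\sqrt{2\ln k}$.

\subsection{The Vector Quadratic Gaussian Location Problem}

Until Section \ref{sec:three}, the loss is $\ell(w,z)=|w-z|^2$ and $\xi=\Nc(\mu,\Sigma)$ on $\Rb^d$. The matrix $\Sigma\succ0$ is known and $\Tr\Sigma=1$. We call an algorithm \emph{$\epsilon$-accurate} if its excess risk satisfies $\Eb|W-\mu|^2\leq\epsilon$ for every $\mu\in\Rb^d$. The sample mean $\bar Z$ attains the minimax value $\epsilon=1/n$ and has $\gen=2/n$. For any $\epsilon$-accurate algorithm,
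\begin{align}
|\gen|=2\left|\Eb\ip{W-\mu}{\bar Z-\mu}\right|\leq2\sqrt{\epsilon/n}.\label{eqn:true}
\end{align}

A \emph{quadratic decomposition} is given by matrices $A_1,\ldots,A_J\succeq0$ with $\sum_jA_j=\Id$, through
\[
\phi_j(w)=A_j^{1/2}w,\qquad\ell_j(u,z)=|u-A_j^{1/2}z|^2.
\]
The matrices need not commute with each other or with $\Sigma$. The undecomposed bound is the case $J=1$, and the exact vector bound in \cite{ztl} uses $d$ projections of rank one. Expanding the square gives
\begin{align}
f_j(u,z)=2\ip{u-A_j^{1/2}\mu}{A_j^{1/2}(z-\mu)}+\text{(a function of $z$)},\label{eqn:linear}
\end{align}
and the last summand does not affect $\Lambda_{i,j}$.

\subsection{Existing Lower Bounds}

Haghifam et al.\ \cite{haghifam} showed that several information-theoretic bounds fail for gradient descent in stochastic convex optimization. Livni \cite{livni} proved that $\sum_iI(W;Z_i)$ must grow with the dimension for every accurate algorithm on a quadratic problem. Attias et al.\ \cite{attias} proved that excess risk $\epsilon$ forces conditional mutual information $\Omega(1/\epsilon)$ in the strongly convex case, and that $\Omega(1/\epsilon)$ training samples can be identified from the hypothesis. Yueksel \cite{yueksel} recently obtained an analogous result for loss-difference information. That work also observes that the failure on its instances comes from scaling by the range of the loss, and disappears under second-moment scaling. Projection and quantization likewise avoid the earlier counterexamples \cite{sefidgaran}.

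A lower bound on information alone cannot show that $\Bc$ is loose. For $\Sigma=\Id/d$, the sample mean has $I(W;Z_i)=\frac d2\ln\frac n{n-1}$, and yet $\Bc=\gen$ with $J=1$ \cite{ztl}. For general $\Sigma$, the calculation in \cite{ztl} gives $\frac2n\sqrt{d\Tr\Sigma^2}$, but it concerns weighted averages and one particular reference.

Like \cite{livni,attias,yueksel}, we use a fingerprinting argument from differential privacy \cite{bun,kamath} to find samples that correlate with the hypothesis. The idea of counting these samples is also used in \cite{attias}. The new step is Lemma \ref{lem:main} below, which converts such correlations at several scales into a lower bound valid for every reference.

\section{A Lower Bound for All Algorithms and Reference Distributions}
\label{sec:lower}

Our main result is the following.

\begin{theorem}\label{thm:main}
For all $n\geq2$ and $J\geq1$, there are a dimension $d$ with
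\[
\ln d\leq CJ\ln(nJ)\ln\ln(2n)
\]
and a $d\times d$ matrix $\Sigma\succ0$ with $\Tr\Sigma=1$ such that the following holds. For every $\epsilon\leq1$, every $\epsilon$-accurate algorithm, and every quadratic decomposition with at most $J$ terms, there is a $\mu\in\Rb^d$ at which
\begin{align}
\Bc\geq\frac{c}{n\sqrt\epsilon}\label{eqn:main}
\end{align}
for all choices of the reference distributions.
\end{theorem}

The algorithm may be randomized and need not treat the samples symmetrically. The decomposition may depend on $\Sigma$ and on the algorithm, but it is chosen before $\mu$, as in \cite{ztl}. The references are chosen after $\mu$.

\subsection{The Covariance Matrix and the Reduction to One Term}

We need two lemmas. The first is a Gaussian fingerprinting lemma, proved in Appendix \ref{app:fp}.

\begin{lemma}\label{lem:fp}
Let $\|\Sigma\|\leq\gamma^2\leq1$, let the algorithm be $1$-accurate, and draw $\mu\sim\Nc(0,\gamma^{-2}\Sigma)$. For every fixed matrix $0\preceq B\preceq\Id$,
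\[
\Eb\Big|\sum_{i=1}^n(W-\mu)^TB(Z_i-\mu)-\Tr(B\Sigma)\Big|\leq5\gamma\sqrt n.
\]
\end{lemma}

The second concerns a single term. Throughout this section, $L=2\lceil\log_2\log_2(2n)\rceil$, so that $2\leq L\leq2n$.

\begin{lemma}\label{lem:main}
Let $Z_1,\ldots,Z_n$ be i.i.d., and let $X_i=x(Z_i)\sim\Nc(0,\Gamma)$, where $\Gamma\succ0$ and $\Tr\Gamma\leq1$. Let $V$ be a random vector in the same space, jointly distributed with $Z_{[n]}$, with $\Eb|V|^2\leq1$. Let $\Pi_1,\ldots,\Pi_L$ be orthogonal projections that commute with $\Gamma$ and have mutually orthogonal ranges, and put $D_l=\rank(\Pi_1+\cdots+\Pi_l)$. Suppose that for some $0<t\leq1$ and $0<\gamma\leq10^{-5}t^2n^{-3}$,
\begin{align}
&\|\Gamma\|\leq\gamma^2,\qquad D_l\,\|\Gamma\Pi_{l+1}\|\leq\gamma^2\quad\text{for }1\leq l<L,\label{eqn:sep}\\
&\Pb\Big(\sum_{i=1}^n\ip{V}{\Pi_lX_i}\geq\frac t2\Big)\geq\frac34\quad\text{for }1\leq l\leq L.\label{eqn:corr}
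\end{align}
For arbitrary references $Q^i$, let $b_i$ be defined as in (\ref{eqn:B}) from $K_i(z)=\KL(P_{V|Z_i=z}\|Q^i)$ and $f(v,z)=2\ip{v}{x(z)}$. Then
\[
\sum_{i=1}^n\Eb\,b_i(Z_i)\geq\frac{c\,(Lt)^2}{\sqrt{\Eb|V|^2\,\Tr\Gamma}}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set
\[
N=4JL,\qquad\gamma=10^{-5}N^{-2}n^{-3},\qquad M=\gamma^{-2}.
\]
Let $\Sigma$ have the eigenvalue $1/(NM^a)$ with multiplicity $M^a$, for $a=1,\ldots,N$. Then $\Tr\Sigma=1$ and $\|\Sigma\|\leq\gamma^2$. Moreover $d\leq2M^N$, which gives the stated dimension.

Fix a quadratic decomposition. Let $\Gamma_j=A_j^{1/2}\Sigma A_j^{1/2}$, regarded as a positive definite operator on the range of $A_j$, and let $\tau_j=\Tr\Gamma_j$. Call $j$ \emph{large} if $\tau_j\geq1/(2J)$. Since $\sum_j\tau_j=1$, the large terms have total trace at least $1/2$. For large $j$, put $t_j=\tau_j/(2L)\geq1/N$.

We first construct the projections for a large $j$. The eigenvalues of $\Gamma_j$ are the nonzero eigenvalues of $\Sigma^{1/2}A_j\Sigma^{1/2}\preceq\Sigma$. Hence the $k$-th largest eigenvalue of $\Gamma_j$ is at most that of $\Sigma$. List an eigenbasis of $\Gamma_j$ in order of decreasing eigenvalue, and cut the list into consecutive groups of sizes $M,M^2,\ldots$, the last of which may be incomplete. The eigenvalues in group $a$ are at most $1/(NM^a)$, so their sum is at most $1/N\leq t_j$.

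Merge consecutive groups into blocks, closing each block as soon as its trace reaches $t_j$. Every closed block has trace in $[t_j,2t_j)$. Since $\tau_j=2Lt_j$, at least $L$ blocks are closed. Let $\Pi_{j,1},\ldots,\Pi_{j,L}$ project onto the first $L$ of them. If block $l$ ends with group $a$, then $D_l\leq2M^a$ and $\|\Gamma_j\Pi_{j,l+1}\|\leq1/(NM^{a+1})$. Thus (\ref{eqn:sep}) holds.

We next choose $\mu$. Each matrix $B_{j,l}=A_j^{1/2}\Pi_{j,l}A_j^{1/2}$ satisfies $0\preceq B_{j,l}\preceq\Id$ and $\Tr(B_{j,l}\Sigma)\geq t_j$. Under the prior of Lemma \ref{lem:fp}, Markov's inequality and a union bound show that
\begin{align}
\sum_{i=1}^n(W-\mu)^TB_{j,l}(Z_i-\mu)\geq\frac{t_j}2\qquad\text{for all large $j$ and all $l\leq L$}\label{eqn:all}
\end{align}
fails with probability at most $JL\cdot10N\gamma\sqrt n\leq1/4$. We fix a value of $\mu$ at which (\ref{eqn:all}) has probability at least $3/4$. This choice does not involve the references.

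By (\ref{eqn:linear}), after translating the references, Lemma \ref{lem:main} applies to each large term with $V=A_j^{1/2}(W-\mu)$, $x(z)=A_j^{1/2}(z-\mu)$, and $t=t_j$. Write $\epsilon_j=\Eb|A_j^{1/2}(W-\mu)|^2$, so that $\sum_j\epsilon_j\leq\epsilon$. The remaining terms are nonnegative, and therefore
\[
n\Bc\geq c\sum_{j\text{ large}}\frac{\tau_j^{3/2}}{\epsilon_j^{1/2}}
\geq c\,\frac{\big(\sum_{j\text{ large}}\tau_j\big)^{3/2}}{\big(\sum_{j\text{ large}}\epsilon_j\big)^{1/2}}
\geq\frac{c}{2^{3/2}\sqrt\epsilon},
\]
where the second step is H\"older's inequality.
\end{proof}

\subsection{The Lower Bound for One Term}

The idea behind Lemma \ref{lem:main} is that $K_i(z)$ is a single budget shared by all directions. If sample $i$ can be detected in block $l+1$, this budget is large enough to specify the error in blocks $1,\ldots,l$ almost completely. By (\ref{eqn:test}), the bound must then allow for that error being aligned with sample $i$. The algorithm can reduce the error in the earlier blocks by using more samples there, but it cannot keep doing so over more than about $\ln\ln n$ blocks.

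\begin{proof}[Proof of Lemma \ref{lem:main}]
Write $\beta_i=\Eb\,b_i(Z_i)$ and $\beta=\sum_i\beta_i$, and abbreviate $K_i(Z_i)$ and $b_i(Z_i)$ to $K_i$ and $b_i$. We may assume $\beta<\infty$. Then $K_i$ is finite almost surely and, because $\Gamma\succ0$, each $Q^i$ has a finite mean $q_i$. Put $r=2\sqrt{\Eb|V|^2}\leq2$. We have $r>0$ by (\ref{eqn:corr}), and $\Pb(|V|>r)\leq1/4$.

\medskip\noindent\emph{Step 1: the mean of the reference.}
Choose $\kappa$ with $\Pb(K_i\leq\kappa)\geq1/4$ and $\Pb(K_i\geq\kappa)\geq3/4$. Since $\Eb|\Eb[V|Z_i]|^2\leq r^2/4$, there is a $z_0$ with $K_i(z_0)\leq\kappa$ for which $v_0=\Eb[V|Z_i=z_0]$ satisfies $|v_0|\leq r$. Applying (\ref{eqn:test}) with $R=P_{V|Z_i=z_0}$ gives
\[
b_i\geq2\ip{X_i}{v_0-q_i}\qquad\text{on }\{K_i\geq\kappa\}.
\]
The inner product is a centered Gaussian variable. If $\sigma$ is its standard deviation, it is at least $\sigma/4$ with probability at least $0.4$. Hence $\beta_i\geq(0.4-0.25)\sigma/2$. As $\ip{X_i}{v_0}$ has variance at most $r^2\gamma^2$, we obtain
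\begin{align}
\Eb|\ip{X_i}{q_i}|\leq14\beta_i+r\gamma.\label{eqn:center}
\end{align}

\medskip\noindent\emph{Step 2: detected samples have large divergence.}
Define
\[
S_l=\Big\{i:\ |V|\leq r\text{ and }\ip{V}{\Pi_lX_i}\geq\frac t{4n}\Big\},\qquad m_l=\Eb|S_l|,\qquad k_l=D_l\ln(5/\gamma).
\]
By (\ref{eqn:corr}), every $\Pi_l$ is nonzero, so $k_l\geq1$. Let $\Ec_l$ be the intersection of $\{|V|\leq r\}$ with the event in (\ref{eqn:corr}). Then $\Pb(\Ec_l)\geq1/2$, and
\begin{align}
\sum_{i\in S_l}\ip{V}{\Pi_lX_i}\geq\frac t4\qquad\text{on }\Ec_l,\label{eqn:mass}
\end{align}
because the other indices contribute at most $t/4$. In particular $1/2\leq m_l\leq n$.

Fix $l<L$. The event $\{i\in S_{l+1}\}$ is determined by the pair $(V,Z_i)$. Under $Q^i\otimes P_{Z_i}$, its probability is at most $\exp(-t^2D_l/(128n^2\gamma^2))$, since $\ip{v}{\Pi_{l+1}X_i}$ has variance at most $4\gamma^2/D_l$ whenever $|v|\leq r$. Modify the joint law of $(V,Z_i)$ by replacing $P_{V|Z_i=z}$ with $Q^i$ for every $z$ with $K_i(z)\geq k_l$. The modified law has divergence at most $k_l$ from $Q^i\otimes P_{Z_i}$. Applying (\ref{eqn:event}) to it gives
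\[
\Pb(i\in S_{l+1},\,K_i<k_l)\leq\frac{256n^2\gamma^2\ln(5/\gamma)}{t^2}\leq\frac1{4n},
\]
where we used $\gamma\ln(5/\gamma)\leq2$ and the assumption on $\gamma$. Summing over $i$ yields
\begin{align}
\sum_{i=1}^n\Pb(K_i\geq k_l)\geq m_{l+1}-\frac14\geq\frac{m_{l+1}}2.\label{eqn:count}
\end{align}

\medskip\noindent\emph{Step 3: every reference covers a wide set of errors.}
Let
\[
G_l=t\sum_{a=1}^lm_a^{-1/2}\geq\frac t{\sqrt n}.
\]
Fix $i$ and $l\leq L$. Let $k$ be the larger of $k_l$ and a $7/8$-quantile of $K_i$. Then
\begin{align}
\Pb(K_i\leq k)\geq\frac78,\qquad\Pb(K_i\geq k)\geq\frac18\Pb(K_i\geq k_l).\label{eqn:quant}
\end{align}
Put $\Pi=\Pi_1+\cdots+\Pi_l$. By the volumetric covering bound, the ball $\{|v|\leq r\}$ can be partitioned into at most $(5/\gamma)^{D_l}\leq e^k$ Borel cells, each of which is mapped by $\Pi$ into a closed ball of radius $r\gamma/2$. Call a cell $\Cc$ \emph{heavy} if $Q^i(\Cc)\geq e^{-17k}$, and \emph{light} otherwise. For a heavy cell, let $v_\Cc$ be the mean of $Q^i(\cdot|\Cc)$. By convexity, $|v_\Cc|\leq r$ and $|\Pi(v-v_\Cc)|\leq r\gamma$ for all $v\in\Cc$. Define
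\[
h(y)=\max\big(\{0\}\cup\{\ip{y}{v_\Cc}:\Cc\text{ heavy}\}\big),\qquad\omega=\Eb\,h(X_i).
\]
The function $h$ is convex and $r$-Lipschitz. We claim that
\begin{align}
\frac{G_l}{100}\leq\omega\leq r\sqrt{\Tr\Gamma}.\label{eqn:width}
\end{align}
The upper bound follows from $h(y)\leq r|y|$.

For the lower bound, note that the light cells have total $Q^i$-mass at most $e^{-16k}$. By (\ref{eqn:event}), their mass under $P_{V|Z_i=z}$ is at most $1/8$ whenever $K_i(z)\leq k$. By (\ref{eqn:quant}), $V$ therefore lies in a light cell with probability at most $1/4$. Consider the random vector
\[
Y=\sum_{a=1}^l\frac1{\sqrt{|S_a|}}\sum_{s\in S_a}\Pi_aX_s,
\]
where a summand with $S_a=\emptyset$ is zero. Each of the $l$ summands has a nonnegative inner product with $V$. For each $a$, with probability at least $\frac12-\frac18-\frac14=\frac18$, the event $\Ec_a$ occurs, $|S_a|\leq8m_a$, and $V$ lies in a heavy cell. Hence (\ref{eqn:mass}) gives
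\[
\Eb\big[\ip{Y}{V}\,\mathbf{1}\{V\text{ lies in a heavy cell}\}\big]\geq\sum_{a=1}^l\frac18\cdot\frac{t}{4\sqrt{8m_a}}\geq\frac{G_l}{91}.
\]
Let $\tilde h(y)=h(y)+r\gamma|y|$, which is nonnegative, convex, and $2r$-Lipschitz. Since $\Pi Y=Y$, we have $\ip{Y}{V}\leq\tilde h(Y)$ whenever $V$ lies in a heavy cell. Thus $\Eb\,\tilde h(Y)\geq G_l/91$.

The tuple $(S_1,\ldots,S_l)$ takes at most $2^{nL}$ values. Substituting any fixed tuple into the definition of $Y$ gives a centered Gaussian vector $Y'$ with covariance at most $\Gamma$, because the vectors $\Pi_aX_s$ are independent over $(a,s)$. Jensen's inequality gives $\Eb\,\tilde h(Y')\leq\Eb\,\tilde h(X_i)\leq\omega+r\gamma$. Also, $\tilde h(Y')$ is sub-Gaussian about its mean with variance proxy $4r^2\gamma^2$. Bounding $\tilde h(Y)$ by the maximum over all fixed tuples, we get
\[
\frac{G_l}{91}\leq\omega+r\gamma+2r\gamma\sqrt{2nL\ln2}\leq\omega+12n\gamma.
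\]
Since $12n\gamma\leq(\frac1{91}-\frac1{100})\,t/\sqrt n$, this proves (\ref{eqn:width}).

\medskip\noindent\emph{Step 4: the bound pays for this width.}
A heavy cell satisfies $\KL(Q^i(\cdot|\Cc)\|Q^i)\leq17k$. On $\{K_i\geq k\}$, inequality (\ref{eqn:test}) therefore gives $2\ip{X_i}{v_\Cc-q_i}\leq17b_i$ for all heavy cells, and hence
\[
h(X_i)\leq9b_i+|\ip{X_i}{q_i}|.
\]
We integrate over $\{K_i\geq k\}$, using $\Eb|h(X_i)-\omega|\leq r\gamma$ and (\ref{eqn:center}), to obtain
\[
\Pb(K_i\geq k)\,\omega\leq23\beta_i+4\gamma.
\]
By (\ref{eqn:quant}) and (\ref{eqn:width}), the left side is at least $\Pb(K_i\geq k_l)G_l/800$. For $l<L$, summing over $i$ and applying (\ref{eqn:count}) gives
\[
\frac{m_{l+1}G_l}{1600}\leq23\beta+4n\gamma.
\]
The left side is at least $t/(3200\sqrt n)\geq8n\gamma$, so the last term can be absorbed. With $\beta'=10^5\beta$, we conclude that
\begin{align}
m_{l+1}G_l\leq\beta'\qquad\text{for }1\leq l<L.\label{eqn:rec}
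\end{align}

\medskip\noindent\emph{Step 5: iteration over the blocks.}
Let $g_l=\beta'G_l/t^2$. Since $G_{l+1}-G_l=t/\sqrt{m_{l+1}}$, inequality (\ref{eqn:rec}) becomes
\[
g_{l+1}\geq g_l+\sqrt{g_l}.
\]
It also gives $\beta'\geq G_1/2$, so $g_1\geq1/(2n)$. Applying $g_{l+1}\geq\sqrt{g_l}$ for $L/2$ steps yields
\[
g_{L/2+1}\geq(2n)^{-2^{-L/2}}\geq\frac12.
\]
Once $g_l\geq1/9$, the recursion gives $\sqrt{g_{l+1}}\geq\sqrt{g_l}+1/3$. Therefore $\sqrt{g_L}\geq L/6$. Finally, (\ref{eqn:width}) with $l=L$ gives $G_L\leq100r\sqrt{\Tr\Gamma}$, and so
\[
\beta'=\frac{t^2g_L}{G_L}\geq\frac{(Lt)^2}{3600\,r\sqrt{\Tr\Gamma}}.\qedhere
\]
\end{proof}

\subsection{Consequences}

Combining Theorem \ref{thm:main} with (\ref{eqn:true}) shows that no rate-optimal algorithm avoids a loss of order $\sqrt n$.

\begin{corollary}\label{cor:rate}
Let $\Sigma$ be the matrix of Theorem \ref{thm:main}, and let $1\leq\kappa\leq n$. For every $(\kappa/n)$-accurate algorithm and every quadratic decomposition with at most $J$ terms, there is a $\mu$ at which
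\[
|\gen|\leq\frac{2\sqrt\kappa}{n},\qquad\text{while}\qquad\Bc\geq\frac{c}{\sqrt{\kappa n}}\quad\text{for all references}.
\]
\end{corollary}

Because the references are arbitrary, the theorem also applies to mutual-information-based bounds under every additive recentering of the loss.

\begin{corollary}\label{cor:mi}
Take $J=1$, and let $\Sigma$, the algorithm, and $\mu$ be as in Theorem \ref{thm:main}. Let $F(w,z)=L_\xi(w)-\ell(w,z)+a_1(w)+a_2(z)$, with any $a_1\in L^1(P_W)$ and $a_2\in L^1(\xi)$. If $\Lambda_F$ is the centered cumulant generating function of $F$ under $P_W\otimes\xi$, then
\[
\frac1n\sum_{i=1}^n\inf_{\lambda>0}\frac{I(W;Z_i)+\Lambda_F(\lambda)}{\lambda}\geq\frac{c}{n\sqrt\epsilon}.
\]
\end{corollary}

\begin{proof}
Fix $i$ and a $\lambda$ for which the numerator is finite. Jensen's inequality in $z$ gives $\Eb e^{\lambda a_1(W)}<\infty$, so we may take $\mathrm{d}Q^i\propto e^{\lambda a_1}\mathrm{d}P_W$. By (\ref{eqn:linear}) and $\Lambda_F(\lambda)<\infty$, this reference has a finite mean. Using $\Eb K_{i,1}(Z_i)=I(W;Z_i)+\KL(P_W\|Q^i)$, we find
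\[
\Eb\big[K_{i,1}(Z_i)+\Lambda_{i,1}(Z_i,\lambda)\big]
=I(W;Z_i)+\Eb_{Z\sim\xi}\ln\Eb_{P_W}e^{\lambda F(\cdot,Z)}-\lambda\Eb_{P_W\otimes\xi}F.
\]
By concavity of the logarithm, this is at most $I(W;Z_i)+\Lambda_F(\lambda)$. The claim now follows from (\ref{eqn:main}).
\end{proof}

The admissible functions $F$ include the negative loss used in \cite{bu}, the negative excess loss used in \cite{wu}, and the centered loss in \cite[Corollary 3]{ztl}. The choice among these determines the order of the bound in the scalar problem. On our problem, every such choice obeys (\ref{eqn:main}).

\section{The Vector Quadratic Gaussian Setting Revisited}
\label{sec:upper}

We now show that the order in Theorem \ref{thm:main} is attained, and that a logarithmic number of terms removes the obstruction.

\begin{theorem}\label{thm:upper}
Let $n\geq2$, and let $\Sigma\succ0$ be any $d\times d$ matrix with $\Tr\Sigma=1$.
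\begin{enumerate}
\item For $1/n\leq\epsilon\leq1/2$, the mean of the first $\lceil1/\epsilon\rceil$ samples is $\epsilon$-accurate. For every $\mu$, it admits references with $\Bc\leq3/(n\sqrt\epsilon)$ for $J=1$.
\item There is a quadratic decomposition with at most $\lceil\log_2d\rceil+1$ terms, depending only on $\Sigma$, such that for every $\mu$ the sample mean admits references with $\Bc\leq5/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, let $m=\lceil1/\epsilon\rceil$, so that $2\leq m\leq n$ and $m\leq3/(2\epsilon)$. The excess risk is $1/m\leq\epsilon$. For $i>m$, the reference $Q^i=P_W$ gives $b_{i,1}=0$. For $i\leq m$, take $Q^i=\Nc(\mu,s^2\Id)$. Then $\Lambda_{i,1}(z,\lambda)=2\lambda^2s^2|z-\mu|^2$ and
\[
\Eb K_{i,1}(Z_i)=\frac1{2ms^2}+\frac d2\ln(2\pi s^2)-\mathsf{h}(W|Z_i),
\]
where the differential entropy $\mathsf{h}(W|Z_i)$ is finite. By (\ref{eqn:subg}), $\Eb\,b_{i,1}(Z_i)\leq2\sqrt{2s^2\,\Eb K_{i,1}(Z_i)}$, and the right side tends to $2/\sqrt m$ as $s\to0$. Since $2\sqrt m/n<3/(n\sqrt\epsilon)$, a small $s$ suffices.

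For the second part, let $A_j$ project onto the eigenvectors of $\Sigma$ with eigenvalues in $(2^{-j},2^{1-j}]$, for $1\leq j\leq\lceil\log_2d\rceil$. Let one more projection cover the remaining eigenvalues, which are at most $1/d$. With the reference $Q^i=\Nc(\mu,(n-1)\Sigma/n^2)$ of \cite{ztl},
\[
\Eb K_{i,j}(Z_i)=\frac{\rank A_j}{2(n-1)},\qquad\Eb\Lambda_{i,j}(Z_i,\lambda)=\frac{2\lambda^2(n-1)}{n^2}\Tr(A_j\Sigma^2).
\]
By (\ref{eqn:subg}), term $j$ contributes at most $\frac2n\sqrt{\rank(A_j)\Tr(A_j\Sigma^2)}$ to $\Bc$. This is at most $\frac{2\sqrt2}n\Tr(A_j\Sigma)$ for a dyadic term, and at most $2/n$ for the last term. The total is at most $(2\sqrt2+2)/n<5/n$.
\end{proof}

\noindent\textbf{Remark.} For the matrix of Theorem \ref{thm:main} and $1/n\leq\epsilon\leq1/2$, the two theorems give
\[
\inf_{\epsilon\text{-accurate algorithms}}\ \inf_{\substack{\text{quadratic decompositions}\\\text{with at most $J$ terms}}}\ \sup_\mu\ \inf_{\text{references}}\Bc=\Theta\Big(\frac1{n\sqrt\epsilon}\Big),
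\]
with universal constants. The smallest possible sum of the worst-case excess risk and the worst-case bound is therefore $\Theta(n^{-2/3})$. It is attained by an algorithm that discards all but about $n^{2/3}$ samples.

\medskip
\noindent\textbf{Remark.} For fixed $n$, the dimension in our construction satisfies $J\geq c_n\ln d/\ln\ln d$, where $c_n>0$ depends only on $n$. That many quadratic terms leave a worst-case bound of at least $c/\sqrt n$ for the sample mean, while $\lceil\log_2d\rceil+1$ terms give at most $5/n$.

\section{Extension: Non-Quadratic Decompositions}
\label{sec:three}

The definition of decomposability in \cite{ztl} permits arbitrary maps $\phi_j$. We show that Theorem \ref{thm:main} fails in this generality as soon as $J\geq3$. The construction adapts the idea of adding noise only in the analysis \cite{neu}. Here the noise is read from the low-order digits of the hypothesis, so the maps are deterministic, and a separate term subtracts it again.

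For $\delta,s>0$, define coordinatewise
\[
[w]=\delta\lfloor w/\delta\rfloor,\qquad\nu(w)=s\,\Phi^{-1}\big((w-[w])/\delta\big),
\]
where $\Phi$ is the standard normal distribution function and $\Phi^{-1}(0)$ is read as $0$. Then
\begin{align}
|w-z|^2=-2\ip{[w]+\nu(w)}{z}+2\ip{\nu(w)}{z}+\big(|w|^2+|z|^2-2\ip{w-[w]}{z}\big).\label{eqn:three}
\end{align}
This is a decomposition with $\phi_1(w)=[w]+\nu(w)$, $\phi_2(w)=\nu(w)$, and $\phi_3(w)=w$.

\begin{theorem}\label{thm:three}
Let $\xi_0$ be a zero-mean distribution on $\Rb^d$ with finite covariance $\Sigma$ and a density of finite differential entropy. Let $\xi$ be its translate by $\mu$, and let $W=\bar Z$ with $n\geq2$. For every $\eta>0$ there are $\delta,s>0$, independent of $\mu$, such that for every $\mu$ the decomposition (\ref{eqn:three}) admits a common reference with
\[
\Bc\leq\frac{2\Tr\Sigma}{n}+\eta=\gen+\eta.
\]
\end{theorem}

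\begin{proof}
We fix $s$ and let $\delta\to0$. All $o(1)$ terms below are uniform in $\mu$ and in the conditioning value $z$.

For every $i$, let the reference $Q$ be the law of $[\mu+\delta Y]+\delta\Theta$, where $Y\sim\Nc(0,\Id)$ and $\Theta$ is independent and uniform on $[0,1)^d$. Under $Q$, the vector $\nu(w)$ has law $\Nc(0,s^2\Id)$ and is independent of $[w]$. The mean $g$ of $[w]$ satisfies $|g-\mu|\leq\delta\sqrt d$. Since $|[w]-g|\leq\delta(|Y|+2\sqrt d)$, the vector $[w]-g$ is sub-Gaussian with variance proxy $o(1)$. Hence
\begin{align}
\Lambda_{i,j}(z,\lambda)\leq2\lambda^2(s^2+o(1))|z-\mu|^2\qquad\text{for }j=1,2.\label{eqn:cgf3}
\end{align}
By Jensen's inequality, the density of $\phi_1$ under $Q$ is at least $\exp(-\Eb_Q|[w]-g|^2/(2s^2))=1-o(1)$ times the density of $\Nc(g,s^2\Id)$.

Given $Z_i=z$, the hypothesis is a translate of $S=\frac1n\sum_{k\neq i}(Z_k-\mu)$. The law of $S$ does not depend on $\mu$ or $z$, and it has finite variance and finite differential entropy. Write $\hat W=[W]$ and $U=\nu(W)$, and let $U'\sim\Nc(0,s^2\Id)$ be independent of $S$. A subscript $z$ denotes conditioning on $Z_i=z$. Appendix \ref{app:mesh} shows that
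\begin{align}
e_z:=\KL\big(P_{\hat W,U|Z_i=z}\,\|\,P_{\hat W|Z_i=z}\otimes P_{U'}\big)=o(1),\qquad I_z(\hat W;\hat W+U)\geq I(S;S+U')-o(1).\label{eqn:mesh}
\end{align}

For the third term, $Q$ has a density bounded below by a multiple of a Gaussian density, so $K_{i,3}(z)<\infty$. The oscillation of $f_3(\cdot,z)$ is at most $2\delta\sqrt d\,|z-\mu|$. Letting $\lambda\to\infty$ bounds $b_{i,3}(z)$ by the same quantity, so this term contributes $o(1)$. For the second term, $K_{i,2}(z)\leq e_z$ by data processing. It too contributes $o(1)$, by (\ref{eqn:subg}) and (\ref{eqn:cgf3}).

For the first term, the density bound and the chain rule give
\begin{align*}
K_{i,1}(z)&\leq\KL\big(P_{\hat W+U|Z_i=z}\,\|\,\Nc(g,s^2\Id)\big)+o(1)\\
&=e_z+\frac{\Eb_z|\hat W-g|^2+2\Eb_z\ip{\hat W-g}{U}}{2s^2}-I_z(\hat W;\hat W+U)+o(1).
\end{align*}
Change of measure with linear functions gives $\Eb_z|\Eb_z[U|\hat W]|^2\leq2s^2e_z$. Moreover, $\Eb|\hat W-g|^2=\Tr\Sigma/n+o(1)$. After averaging over $Z_i$, the cross term is therefore $o(1)$ by the Cauchy--Schwarz inequality, and
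\[
\Eb K_{i,1}(Z_i)\leq\frac{\Tr\Sigma}{2ns^2}-I(S;S+U')+o(1).
\]
Using (\ref{eqn:subg}) and (\ref{eqn:cgf3}) and adding the three terms, we obtain
\[
\Bc\leq2\sqrt{\Tr\Sigma\,\Big(\frac{\Tr\Sigma}{n}-2s^2I(S;S+U')\Big)}+o(1).
\]
For any centered $S$ with finite second moment, the low signal-to-noise expansion of mutual information \cite{gsv} states that $2s^2I(S;S+U')\to\Eb|S|^2$ as $s\to\infty$. Here $\Eb|S|^2=(n-1)\Tr\Sigma/n^2$, so the first summand tends to $2\Tr\Sigma/n$. It remains to choose $s$ large and then $\delta$ small.
\end{proof}

\noindent\textbf{Remark.} The large isotropic noise makes the divergence weigh all directions as the loss does, which removes the mismatch between scales used in Lemma \ref{lem:main}. It also makes the first two terms of (\ref{eqn:three}) large and nearly opposite. Positive semidefinite quadratic terms cannot cancel in this way, since their errors $\epsilon_j$ add up to the excess risk.

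\section{Conclusion}
\label{sec:conclusion}

With any fixed number of positive semidefinite quadratic terms chosen independently of the mean, the best dimension-free guarantee that the bound of Zhou, Tian, and Liu gives in the Gaussian location problem has order $1/(n\sqrt\epsilon)$, for excess risk $1/n\leq\epsilon\leq1/2$. This remains true after optimizing both the algorithm and the references. For the sample mean, the order $1/n$ is recovered with logarithmically many quadratic terms, and the exact constant is approached with three unrestricted terms.

Our construction has quasi-polynomial dimension for fixed $J$, and we have not determined the tradeoff at each given $d$. We also do not know what two unrestricted terms can achieve. Bounds that condition on a supersample or on the other training samples are outside the scope of our lower bound.

\appendix

\section{Computing the Correlation: Proof of Lemma \ref{lem:fp}}
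\label{app:fp}

Let $\alpha=n/(n+\gamma^2)$. The posterior law of $\mu$ is $\Nc(\alpha\bar Z,\alpha\Sigma/n)$. Thus $\zeta=\alpha\bar Z-\mu\sim\Nc(0,\alpha\Sigma/n)$ is independent of $(Z_{[n]},W)$. With $\Delta=W-\alpha\bar Z$, we have $W-\mu=\Delta+\zeta$, and independence gives $\Eb|\Delta|^2\leq\Eb|W-\mu|^2\leq1$. Since $\bar Z-\mu=\zeta+(1-\alpha)\bar Z$,
\[
\sum_{i=1}^n(W-\mu)^TB(Z_i-\mu)=n\zeta^TB\zeta+n\Delta^TB\zeta+n(1-\alpha)(W-\mu)^TB\bar Z.
\]
The first term has mean $\alpha\Tr(B\Sigma)$, which is within $1-\alpha\leq\gamma$ of $\Tr(B\Sigma)$. Its variance is $2\alpha^2\Tr((B\Sigma)^2)\leq2\Tr\Sigma^2\leq2\gamma^2$. The second term has second moment $n\alpha\,\Eb[\Delta^TB\Sigma B\Delta]\leq n\gamma^2$. For the third term, $\Eb|\bar Z|^2=\gamma^{-2}+n^{-1}$, so its expected absolute value is at most
\[
n(1-\alpha)\sqrt{\gamma^{-2}+n^{-1}}=\gamma\sqrt\alpha\leq\gamma.
\]
The total is at most $(2+\sqrt2+\sqrt n)\gamma\leq5\gamma\sqrt n$.

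\section{Computing the Fine-Mesh Limit: Proof of (\ref{eqn:mesh})}
\label{app:mesh}

Given $Z_i=z$, we have $W=S+a$ with $a=\mu+(z-\mu)/n$. For uniformity, it suffices to prove both statements along an arbitrary sequence of pairs $(\delta,a)$ with $\delta\to0$.

Let $S'=[S+a]+\delta\Theta-a$, where $\Theta$ is independent of $S$ and uniform on $[0,1)^d$. The density of $S'+a$ is the average of the density of $S+a$ over each cube of the mesh. The map $w\mapsto([w],\nu(w))$ is injective outside a null set, and it sends the law of $S'+a$ to $P_{\hat W|Z_i=z}\otimes P_{U'}$. Therefore
\[
e_z=\KL(P_S\|P_{S'})=\mathsf{h}(S')-\mathsf{h}(S).
\]
Since $|S'-S|\leq\delta\sqrt d$, we have $S'\to S$ in $L^2$. In the identity
\[
\mathsf{h}(S')=\frac d2\ln(2\pi)+\frac12\Eb|S'|^2-\KL(P_{S'}\|\Nc(0,\Id)),
\]
the second moment converges and the divergence is weakly lower semicontinuous. Hence $\limsup\mathsf{h}(S')\leq\mathsf{h}(S)$, and so $e_z\to0$.

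Pinsker's inequality and $|\hat W-a-S|\leq\delta\sqrt d$ now show that $(\hat W-a,U)$ converges in law to $(S,U')$. Mutual information is translation invariant and weakly lower semicontinuous, so $\liminf I_z(\hat W;\hat W+U)\geq I(S;S+U')$.

\begin{thebibliography}{99}

\bibitem{russo}
D.~Russo and J.~Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Artificial Intelligence and Statistics}, 2016, pp.~1232--1240.

\bibitem{xu}
A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Advances in Neural Information Processing Systems}, 2017, pp.~2524--2533.

\bibitem{bu}
Y.~Bu, S.~Zou, and V.~V. Veeravalli, ``Tightening mutual information based bounds on generalization error,'' \emph{IEEE Journal on Selected Areas in Information Theory}, vol.~1, no.~1, pp.~121--130, 2020.

\bibitem{livni}
R.~Livni, ``Information theoretic lower bounds for information theoretic upper bounds,'' arXiv:2302.04925, 2023.

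\bibitem{attias}
I.~Attias, G.~K. Dziugaite, M.~Haghifam, R.~Livni, and D.~M. Roy, ``Information complexity of stochastic convex optimization: Applications to generalization and memorization,'' arXiv:2402.09327, 2024.

\bibitem{yueksel}
H.~Yueksel, ``An accuracy--information tradeoff for loss-difference conditional mutual information,'' arXiv:2610.09206, 2026.

\bibitem{ztl}
R.~Zhou, C.~Tian, and T.~Liu, ``Exactly tight information-theoretic generalization error bound for the quadratic Gaussian problem,'' arXiv preprint, May 2023.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{haghifam}
M.~Haghifam, B.~Rodr\'iguez-G\'alvez, R.~Thobaben, M.~Skoglund, D.~M. Roy, and G.~K. Dziugaite, ``Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization,'' in \emph{International Conference on Algorithmic Learning Theory}, 2023, pp.~663--706.

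\bibitem{sefidgaran}
M.~Sefidgaran, K.~Nadjahi, and A.~Zaidi, ``Tighter CMI-based generalization bounds via stochastic projection and quantization,'' arXiv:2510.23485, 2025.

\bibitem{bun}
M.~Bun, J.~Ullman, and S.~Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' in \emph{ACM Symposium on Theory of Computing}, 2014.

\bibitem{kamath}
G.~Kamath, J.~Li, V.~Singhal, and J.~Ullman, ``Privately learning high-dimensional distributions,'' in \emph{Conference on Learning Theory}, 2019.

\bibitem{wu}
X.~Wu, J.~H. Manton, U.~Aickelin, and J.~Zhu, ``Fast rate information-theoretic bounds on generalization errors,'' arXiv:2303.14658, 2023.

\bibitem{neu}
G.~Neu, G.~K. Dziugaite, M.~Haghifam, and D.~M. Roy, ``Information-theoretic generalization bounds for stochastic gradient descent,'' in \emph{Conference on Learning Theory}, 2021.

\bibitem{gsv}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Transactions on Information Theory}, vol.~51, no.~4, pp.~1261--1282, 2005.

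\end{thebibliography}

\end{document}
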